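# Spectrally Transformed Kernels from Reflection Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrally transformed kernel regression uses unlabeled data by reshaping the spectrum of a base kernel. Its generality rests on the main theorem of Zhai et al. (2024): a target smoothness that respects the comparisons shared by all diffusion scales must come from a spectrally transformed kernel. This work gives a simpler proof of that theorem at full strength. No diffusion scale can detect a sign change in one eigenfunction coefficient, so the target norm cannot either, and expanding one square then diagonalizes that norm. The proof needs no closed graph theorem, no spectral decomposition of the unknown kernel, and no induction. It also turns the sufficient condition into a necessary and sufficient one.

## 1 Introduction

Many methods for learning with unlabeled data start from a *base kernel* $K(x,x')=\sum_i\lambda_i\psi_i(x)\psi_i(x')$ that measures similarity between samples. They keep its eigenfunctions and replace each eigenvalue $\lambda_i$ by $s(\lambda_i)$ (Chapelle et al., 2002; Smola & Kondor, 2003). The result is a *spectrally transformed kernel* (STK).

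Zhai et al. (2024, Theorem 1) explained why this construction is general. Each power $K^p$, $p\ge1$, ranks functions by smoothness. If an unknown Hilbertian "target smoothness" agrees with these rankings whenever they are unanimous, then it is given by an STK. Their proof, the simplest earlier one known to us, first obtains a reproducing kernel through the closed graph theorem. It then identifies the eigenfunctions of this kernel one at a time, by maximizing Rayleigh quotients over successive orthogonal complements.

Our first contribution is *a proof by symmetry*. Unanimous rankings include unanimous ties, and the functions
$$f\qquad\text{and}\qquad f-2\langle f,\psi_i\rangle\psi_i$$
are tied at every scale. They therefore have the same target norm. This fact diagonalizes the norm before any kernel is available, and the kernel is then read off from an orthonormal basis.

Our second contribution is *an exact condition*. The proof uses only two special cases of the hypothesis. Together they are strictly weaker than the hypothesis, and they are equivalent to the conclusion.

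Section 2 states the results and compares the two proofs. Appendix A discusses related work and credits the borrowed ingredients. Appendix B gives complete proofs, which cite no result of Zhai et al.

## 2 Deriving the STK from Reflection Symmetry

We work in the setting of Zhai et al. Let $\mathcal X$ be a compact Hausdorff space with a Borel probability measure $P$ of full support. Write $\langle\cdot,\cdot\rangle_P$ and $\|\cdot\|_P$ for the inner product and norm of $L^2(P)$. Let
$$K(x,x')=\sum_{i\in\mathbb I}\lambda_i\psi_i(x)\psi_i(x'),\qquad \lambda_1\ge\lambda_2\ge\cdots>0,$$
be a Mercer kernel. Here $\mathbb I$ is finite or countable, the $\psi_i$ are continuous and orthonormal in $L^2(P)$, and the $\lambda_i$ can accumulate only at $0$. The kernel is *centered*, meaning $\int K(\cdot,x')\,dP(x')=0$, so each $\psi_i$ has mean zero. We leave out the trivial case $K=0$.

For $p\ge1$, the reproducing kernel Hilbert space (RKHS) of $K^p=\sum_i\lambda_i^p\,\psi_i\otimes\psi_i$ is
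$$\mathcal H_{K^p}=\Big\{f=\sum_{i\in\mathbb I}u_i\psi_i\ :\ \|f\|_{\mathcal H_{K^p}}^2:=\sum_i u_i^2/\lambda_i^p<\infty\Big\}.$$
Put $\mathcal H_K=\mathcal H_{K^1}$. By Cauchy–Schwarz, these series converge uniformly and
$$f(x)^2\le K(x,x)\,\|f\|_{\mathcal H_K}^2. \tag{1}$$
So each $f\in\mathcal H_K$ is continuous, has mean zero, and is determined by its *coefficients* $u_i=\langle f,\psi_i\rangle_P$. In particular, members of $\mathcal H_K$ that agree almost everywhere are equal.

### 2.1 Multiscale Smoothness and Target Smoothness

Let $\mathcal H_t\subset\mathcal H_K$ be a Hilbert space with its own inner product $\langle\cdot,\cdot\rangle_t$ and norm $\|\cdot\|_t$. The inclusion is not assumed to be continuous.

The norms of $\mathcal H_t$ and $\mathcal H_{K^p}$ are extended to $L^2(P)$ as follows. If $f-\mathbb Ef$ agrees a.e. with a member of the space, then $f$ receives the norm of that member. Otherwise it receives $+\infty$.

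For finite signed measures $\mu,\nu$ on $\mathcal X$, set
$$d_t(\mu,\nu)=\sup_{g\in\mathcal H_t,\ \|g\|_t\le1}\Big|\int g\,d(\mu-\nu)\Big|.$$
A bounded Borel function $\phi$ is *$L$-Lipschitz* if $|\int\phi\,d(\mu-\nu)|\le L\,d_t(\mu,\nu)$ whenever $d_t(\mu,\nu)<\infty$. For $f\in L^2(P)$, let $\overline{\mathrm{Lip}}_{d_t}(f)$ be the infimum of the $L\ge0$ for which $f-\mathbb Ef$ has an $L$-Lipschitz version, with $\inf\emptyset=+\infty$.

For $f$ that is not a.e. constant, the *smoothness at scale $p$* and the *target smoothness* are
$$r_{K^p}(f)=\frac{\|f-\mathbb Ef\|_P^2}{\|f\|_{\mathcal H_{K^p}}^2},\qquad r_t(f)=\frac{\|f-\mathbb Ef\|_P^2}{\overline{\mathrm{Lip}}_{d_t}(f)^2}.$$
Constants give $0/0$ and are excluded whenever these ratios appear.

**What is assumed to be finite?** Zhai et al. take $d_t$ to be a metric and treat $r_t$ as real-valued. We need only one of these conventions: *at least one of $d_t$ and $r_t$ is finite-valued*.

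### 2.2 Target Smoothness Comes from an STK: A Simpler Proof

> **Theorem 1** (Zhai et al., 2024). Let $\mathcal H_t\subset\mathcal H_K$. Suppose that $r_t$ *preserves relative smoothness*: for all $f_1,f_2\in L^2(P)$,
> $$r_{K^p}(f_1)\ge r_{K^p}(f_2)\ \text{ for all }p\ge1\quad\Longrightarrow\quad r_t(f_1)\ge r_t(f_2).$$
> Then $r_t(f)=\|f-\mathbb Ef\|_P^2/\|f\|_t^2$, and $\mathcal H_t$ is an RKHS with reproducing kernel
> $$K_s(x,x')=\sum_{i\in\mathbb I}s(\lambda_i)\psi_i(x)\psi_i(x').$$
> The function $s:[0,\infty)\to[0,\infty)$ can be chosen so that (i) it is non-decreasing, (ii) $s(\lambda)\le M\lambda$ for some $M>0$, (iii) it is continuous on $[0,\infty)$, and (iv) it is $C^\infty$ on $(0,\infty)$.

The proof starts from the formula
$$r_{K^p}(f)=\frac{\sum_iu_i^2}{\sum_iu_i^2/\lambda_i^p}\qquad(0\ne f\in\mathcal H_K). \tag{2}$$
The reflection $R_if:=f-2u_i\psi_i$ changes only the sign of $u_i$, so it leaves (2) unchanged. Applying the hypothesis in both directions gives
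$$r_t(R_if)=r_t(f)\qquad\text{for all }0\ne f\in\mathcal H_t,\ i\in\mathbb I. \tag{R}$$
Since $r_{K^p}(\psi_i)=\lambda_i^p$, the hypothesis also gives
$$\lambda_i\ge\lambda_j\quad\Longrightarrow\quad r_t(\psi_i)\ge r_t(\psi_j). \tag{O}$$

Condition (R) makes the target norm diagonal, and (O) orders the resulting eigenvalues $s_i:=r_t(\psi_i)$. The inclusion $\mathcal H_t\subset\mathcal H_K$ bounds them, and it remains to interpolate. The details are in Appendix B.1. Table 1 shows where the work is saved.

**Table 1.** The two proofs of Theorem 1.

| Task | Zhai et al. (2024) | This work |
|---|---|---|
| Lipschitz constant equals norm | Write functions as kernel means of measures | Riesz representation |
| Diagonalization | Spectral decomposition of the unknown kernel, then induction with Rayleigh quotients | Expand $\lVert R_if\rVert_t^2=\lVert f\rVert_t^2$ |
| Repeated eigenvalues | An additional argument after the induction | Contained in (O) |
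| $s_i=O(\lambda_i)$ | Subsequence argument | The same |
| $\mathcal H_t$ is an RKHS | Closed graph theorem | One inequality from Parseval's identity |
| Interpolation | Refine the eigenvalue grid, then sum a series of smooth steps | One formula on each gap |

### 2.3 Reflections and Order: Necessary and Sufficient Condition

**Proposition 2** (Proof in Appendix B.2). *Let $\mathcal H_t\subset\mathcal H_K$, and let $d_t$ be finite-valued. The conclusion of Theorem 1 holds if and only if* (R) *and* (O) *hold.*

These two conditions are strictly weaker than preserving relative smoothness.

**Example 1.** Let $P$ be uniform on four points, and let $\psi_1,\psi_2,\psi_3$ be an orthonormal basis of the mean-zero functions. Take $(\lambda_1,\lambda_2,\lambda_3)=(1,\frac12,\frac13)$ and $\|f\|_t^2=u_1^2+2u_2^2+2u_3^2$. Then (R) and (O) hold. For $f=\psi_1+\psi_3$, convexity of $z\mapsto z^p$ gives
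$$r_{K^p}(\psi_2)=2^{-p}\ge\frac{2}{1+3^p}=r_{K^p}(f)\qquad\text{for all }p\ge1.$$
However, $r_t(\psi_2)=\frac12<\frac23=r_t(f)$.

## 3 Conclusion

This work derived the STK characterization of target smoothness from a symmetry. Diffusion smoothness ignores the signs of the coefficients, and a Hilbert norm that ignores these signs is diagonal.

**Limitations and open problems.** We treat only the characterization theorem of Zhai et al., and do not revisit their statistical bounds. The reflection argument relies on the target norm coming from an inner product. Example 1 shows that not every monotone transformation preserves relative smoothness, and we do not determine which ones do.

## Appendix A. Related Work

### A.1 Spectrally Transformed Kernels

The closest work is Zhai et al. (2024), to whom the setting and Theorem 1 are due. The theorem also appears in Zhai (2025, Chapter 5). Our comparison is with the proof in the 2024 paper.

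We retain three of their ideas and prove them again below. The first is the comparison with $\psi_1$ in Step 1, which is needed only if $d_t$ is allowed to be infinite. The second is the subsequence argument in Step 3. The third is the use of smooth step functions in Step 4. The new ingredients are the reflection argument and the resulting order of deduction, in which the reproducing property follows from the diagonalization.

### A.2 Hilbert Space Tools

It is folklore that an inner product invariant under coordinate sign changes is diagonal. Equivalently, a 1-unconditional basis of a Hilbert space is orthogonal. Our observation is that preserving relative smoothness already contains this invariance. Smola & Kondor (2003) used a different symmetry, permutation of vertices, to motivate Laplacian regularizers on graphs.

Step 1 is the standard duality argument behind range inclusion criteria (cf. Douglas, 1966). The expansion of a reproducing kernel in an orthonormal basis is classical (Aronszajn, 1950). When $\mathcal H_t$ is an RKHS, $d_t$ is its maximum mean discrepancy (see Simon-Gabriel & Schölkopf, 2018).

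## Appendix B. Proofs

### B.1 Proof of Theorem 1

**Step 1: The Lipschitz constant is the norm.** By the definition of $d_t$, each $g\in\mathcal H_t$ is $\|g\|_t$-Lipschitz. Hence $\overline{\mathrm{Lip}}_{d_t}(f)\le\|f\|_t$ for all $f\in L^2(P)$.

For $h\in L^2(P)$, the functional $g\mapsto\langle g,h\rangle_P$ on $\mathcal H_t$ has norm $d_t(h\,dP,0)$, so it is bounded if $d_t$ is finite. It is also bounded if $r_t$ is finite. Indeed, for $0\ne g\in\mathcal H_t$, (2) and the hypothesis give $r_t(g)\le r_t(\psi_1)$, so $\|g\|_P^2\le r_t(\psi_1)\|g\|_t^2$. Let $Ah\in\mathcal H_t$ be the Riesz representer of this functional. The map $A$ is linear.

Suppose that $f-\mathbb Ef$ has an $L$-Lipschitz version $\phi$. Then $|\langle\phi,h\rangle_P|\le L\|Ah\|_t$, so $Ah\mapsto\langle\phi,h\rangle_P$ is a well-defined linear functional of norm at most $L$ on the range of $A$. Riesz representation on the closure of this range gives $g\in\mathcal H_t$ with $\|g\|_t\le L$ and
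$$\langle\phi,h\rangle_P=\langle g,Ah\rangle_t=\langle g,h\rangle_P\qquad\text{for all }h\in L^2(P).$$
Thus $\phi=g$ a.e., and $\|f\|_t\le L$. This proves $\overline{\mathrm{Lip}}_{d_t}(f)=\|f\|_t$, and with it the formula for $r_t$.

**Step 2: Reflections diagonalize the norm.** Put $s_i=r_t(\psi_i)$ and $\mathbb J=\{i\in\mathbb I:\psi_i\in\mathcal H_t\}$. By Step 1, $s_i=\|\psi_i\|_t^{-2}$ for $i\in\mathbb J$, and $s_i=0$ otherwise. In both cases $s_i\psi_i\in\mathcal H_t$. We claim that
$$\langle f,s_i\psi_i\rangle_t=\langle f,\psi_i\rangle_P\qquad\text{for all }f\in\mathcal H_t,\ i\in\mathbb I. \tag{3}$$

First let $u_i=\langle f,\psi_i\rangle_P\ne0$. Since $\|R_if\|_P=\|f\|_P$, condition (R) gives $\|R_if\|_t=\|f\|_t<\infty$. So $R_if\in\mathcal H_t$, and hence $\psi_i=(f-R_if)/(2u_i)\in\mathcal H_t$. Expanding the square gives
$$0=\|f-2u_i\psi_i\|_t^2-\|f\|_t^2=4u_i\big(u_i/s_i-\langle f,\psi_i\rangle_t\big),$$
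which is (3). Now let $u_i=0$. If $i\notin\mathbb J$, both sides of (3) vanish. If $i\in\mathbb J$, apply the first case to $f+\psi_i$ and to $\psi_i$, and subtract.

By (3), the functions $e_i=\sqrt{s_i}\,\psi_i$, $i\in\mathbb J$, are orthonormal in $\mathcal H_t$. They form a basis, because by (3) any $f\in\mathcal H_t$ orthogonal to all of them has every coefficient equal to zero. So for $f\in\mathcal H_t$, (3) and Parseval's identity give
$$u_i=0\quad(i\notin\mathbb J),\qquad \|f\|_t^2=\sum_{i\in\mathbb J}u_i^2/s_i. \tag{4}$$

**Step 3: The kernel.** There is a $C>0$ with $s_i\le C\lambda_i$ for all $i$. Otherwise, pick distinct indices $i_n$ with $s_{i_n}\ge2^n\lambda_{i_n}$. The series $\sum_n\sqrt{\lambda_{i_n}/s_{i_n}}\;e_{i_n}$ converges in $\mathcal H_t$. By (3), its sum $f$ has $u_{i_n}=\sqrt{\lambda_{i_n}}$. Then $\sum_iu_i^2/\lambda_i=\infty$, contradicting $\mathcal H_t\subset\mathcal H_K$.

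Now (1) and (4) give $f(x)^2\le C\,K(x,x)\|f\|_t^2$ for $f\in\mathcal H_t$, so $\mathcal H_t$ is an RKHS. If $k_x$ represents evaluation at $x$, Parseval's identity shows that the reproducing kernel is
$$\langle k_x,k_{x'}\rangle_t=\sum_{i\in\mathbb J}e_i(x)e_i(x')=\sum_{i\in\mathbb I}s_i\psi_i(x)\psi_i(x').$$

**Step 4: Interpolation.** On $\Lambda=\{0\}\cup\{\lambda_i:i\in\mathbb I\}$, set $s(0)=0$ and $s(\lambda_i)=s_i$. By (O), this is well defined and non-decreasing. Put $s=s_1$ on $[\lambda_1,\infty)$.

Fix a non-decreasing $C^\infty$ function $\theta:[0,1]\to[0,1]$ that equals $0$ on $[0,\frac12]$ and $1$ on $[\frac34,1]$. Note that $\theta(z)\le2z$. For adjacent points $a<b$ of $\Lambda$ and $\lambda=(1-z)a+zb$ with $z\in[0,1]$, define
$$s(\lambda)=s(a)+\theta(z)\big(s(b)-s(a)\big).$$
These intervals cover $(0,\lambda_1]$, because $\Lambda$ can accumulate only at $0$. The function $s$ is non-decreasing, smooth between adjacent points, and constant near each $\lambda_i$. This gives (i) and (iv). Moreover,
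$$s(\lambda)\le2\big[(1-z)s(a)+z\,s(b)\big]\le2C\lambda$$
on each interval, and $s(\lambda)=s_1\le C\lambda$ for $\lambda\ge\lambda_1$. This gives (ii) with $M=2C$. It also gives continuity at $0$, and hence (iii). ∎

*Remark.* Zhai et al. also express $r_{K^p}$ through a Lipschitz constant (their Proposition 1). The two expressions agree by Step 1 with $\mathcal H_{K^p}$ in place of $\mathcal H_t$. The associated distance is finite because $K^p$ is bounded, so that step uses no smoothness hypothesis.

### B.2 Proof of Proposition 2

When $d_t$ is finite, Appendix B.1 uses the hypothesis of Theorem 1 only through (R) in Step 2 and (O) in Step 4. So these conditions are sufficient.

Conversely, suppose that the conclusion of Theorem 1 holds. Consider the Hilbert space of functions $\sum_{i:s(\lambda_i)>0}u_i\psi_i$ with finite squared norm $\sum_{i:s(\lambda_i)>0}u_i^2/s(\lambda_i)$. By (ii) it lies in $\mathcal H_K$, and by the second paragraph of Step 3 it is an RKHS with kernel $K_s$. An RKHS is determined by its kernel (Aronszajn, 1950), so this space is $\mathcal H_t$. Both membership and the norm depend only on the squares $u_i^2$, which gives (R). Finally, $r_t(\psi_i)=s(\lambda_i)$, so (i) gives (O). ∎
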